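\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The critical gain for congestion collapse in a flow-level model
of the Rate Control Protocol (RCP) with small buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the Rate Control Protocol (RCP), run over links with small
buffers, can carry the traffic offered to it. In our fluid model, flows
arrive as Poisson processes and have exponential sizes, feedback is
delayed, and each link advertises at most its capacity and drops the
traffic that exceeds it. Suppose that all links use the gain $\alpha$,
and that all routes have the same round trip time and at most $h\ge3$
links. If $\alpha<\ln\frac{h}{h-1}$, we prove that every network is stable
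under sufficiently light traffic. If $\alpha>\ln\frac{h}{h-1}$, we
construct a network that is unstable for \emph{all} positive arrival
rates: started empty, with positive probability it completes only a
vanishing fraction of its flows. Thus, in this model, no positive gain
rules out congestion collapse on all networks. The threshold is the same
for max-min and for proportionally fair RCP, with or without bounded
queue feedback.
\end{abstract}

\noindent {\bf keywords} rcp, small buffers, flow-level stability,
propagation delay, congestion collapse.

\section{Introduction}

The Rate Control Protocol (RCP) \cite{rcp} was designed to make flows
finish quickly \cite{fct}. Each link advertises a single rate, which it
raises when it has spare capacity and lowers when it is overloaded. Each
source sends at the smallest rate advertised along its route. The links
keep no per-flow state, and the intended outcome is a max-min fair
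allocation.

Control theoretic studies of RCP mostly hold the set of flows fixed, and
ask whether the rates converge. A single bottleneck is treated in
\cite{bala,var}. Voice and Raina \cite{vr} considered arbitrary networks
with small buffers. They proved global stability without delays, and
local stability with delays when each route has one bottleneck. With
equal round trip times and no queue feedback, their condition is met
whenever the gain $\alpha$ is less than one, however large the network.
Kelly, Raina and Voice \cite{krv} obtained conditions of the same kind
for a proportionally fair variant. Buffer sizing for RCP with arrivals
and departures is studied in \cite{lak}.

When flows come and go, there is a more basic requirement: they should
finish as fast as they arrive. If the fair allocation is assumed to be
reached instantly, then this holds whenever the load on each link is
below its capacity \cite{bm,bramson,dlk}. Lin, Shroff and Srikant
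\cite{lss} removed that assumption for a class of dual algorithms, in a
model without loss. These results suggest that a small gain should let
RCP carry all, or at least some, of the load that the network could
support. We know of no earlier result that decides this for RCP networks
with delays.

Small buffers bring in one further effect. An overloaded link drops the
excess, and the links downstream never see it. Bonald, Feuillet and
Prouti\`ere \cite{bfp} studied flow-level stability with such losses for
sources that do not react to congestion, and we adopt their proportional
loss model. Andrews and Slivkins \cite{as} showed that TCP-like control
can oscillate when each queue responds to the traffic that actually
reaches it. Instability at arbitrarily light loads is known in other
settings, such as exponential back-off \cite{aldous} and FIFO queueing
networks \cite{bramson94}.

Our contribution is to find the gain at which small buffer RCP can lose
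its entire stability region. For routes of at most $h\ge3$ links, with a
common round trip time, it is
\[
\alpha_h=\ln\frac{h}{h-1}.
\]
Below $\alpha_h$, every network is stable under sufficiently light
traffic (Theorem~\ref{th:stable}, which also allows heterogeneous delays
and gains). Above $\alpha_h$, one fixed network is unstable for all
positive arrival rates, and with positive probability its throughput
tends to zero (Theorem~\ref{th:collapse}). Every source in that network
obeys the protocol. Routes of three links suffice when $\alpha=0.5$, four
when $\alpha=0.4$, and eleven when $\alpha=0.1$. We also show that giving
each route a private first link always leaves some stable traffic, but
guarantees no fixed fraction of capacity over all networks
(Theorem~\ref{th:private}).

The threshold has a simple explanation. Rates grow by at most a factor
$e^\alpha$ per round trip. So at most a fraction $1-e^{-\alpha}$ of a
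large burst reaches a link in the round trip after it has acted to stop
the burst. This fraction drives the advertised rate far too low, and the
link then blocks its routes for the same fraction of the time. A route of
$h$ links can be blocked almost permanently once $h(1-e^{-\alpha})>1$.
Loss makes large bursts possible, by hiding them from the link that
releases them.

The paper is arranged as follows. Section 2 describes the model and
proves stability below the critical gain. Section 3 constructs the
collapse above it. Section 4 reviews the results and their limitations.

\section{RCP with flow arrivals and departures}

We first add flow arrivals and loss to the fluid model of \cite{vr}. We
then show that, below the critical gain, a busy network must deliver data
at a positive average rate.

\subsection{Model description}

There is a finite set $J$ of links, with capacities $C_l$, and a finite
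set $S$ of routes. A route is a sequence of distinct links. A link is an
\emph{ingress link} if it is the first link of some route; it may carry
other routes too. Data on route $r$ reaches $l\in r$ after a delay
$\tau_{rl}\ge0$, which increases strictly along the route. Feedback from
$l$ returns after a delay $\tau_{lr}>0$, and
$\tau_{rl}+\tau_{lr}=\tau_r$. We choose the unit of time so that
$\max_r\tau_r=1$.

Let $N_r(t)$ be the number of flows on route $r$, taken right-continuous,
and let $N=\sum_rN_r$. If link $l$ advertises the rate $R_l$, the sending
rates of a flow and of the whole route are
\begin{equation}\label{eq:x}
x_r(t)=\min_{l\in r}R_l(t-\tau_{lr}),\qquad X_r(t)=N_r(t)x_r(t).
\end{equation}
A link with incoming load $y_l$ follows the RCP equation
\[
\dot R_l=R_l\Big(\frac{\alpha_l}{d_lC_l}(C_l-y_l)
-\frac{\beta_l}{d_l^2C_l}\,p(y_l/C_l)\Big),
\]
except that $R_l$ is not allowed to rise above $C_l$. (Without a ceiling,
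a link whose average load is small would raise its rate for ever.) Here
$\alpha_l>0$ and $\beta_l\ge0$ are gains, and the constant $d_l>0$ is the
link's value for the round trip time. The function $p$ is the mean length
of a small queue. We assume that it is nondecreasing, bounded and
Lipschitz, with $p(0)=0$.

Put $\kappa_l=\alpha_l/d_l$ and $v_l=\ln(C_l/R_l)\ge0$. Then
\begin{equation}\label{eq:v}
\dot v_l=f_l(y_l),\qquad
f_l(y)=\kappa_l\Big(\frac{y}{C_l}-1\Big)+\frac{\beta_l}{d_l^2C_l}\,p(y/C_l),
\end{equation}
except that $\dot v_l=0$ when $v_l=0$ and $f_l(y_l)<0$. We say that the
network has \emph{common parameters} $\alpha,\beta$ if $\tau_r=d_l=1$,
$\alpha_l=\alpha$ and $\beta_l=\beta$ for all $r$ and $l$.

\medskip
\noindent{\bf Model for loss.} A small buffer cannot store a fluid
overload. Link $l$ therefore forwards the fraction
$\pi_l=\min\{1,C_l/y_l\}$ of each route's traffic, and
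\begin{equation}\label{eq:y}
y_l(t)=\sum_{r:\,l\in r}X_r(t-\tau_{rl})
\prod_{j\text{ before }l\text{ on }r}\pi_j(t-\tau_{rl}+\tau_{rj}).
\end{equation}
Data on route $r$ is acknowledged at rate
\begin{equation}\label{eq:Z}
Z_r(t)=X_r(t-\tau_r)\prod_{l\in r}\pi_l(t-\tau_{lr}).
\end{equation}
While no link is overloaded, (\ref{eq:y}) is the load used in \cite{vr}.

\medskip
\noindent{\bf Model for the flows.} Flows arrive on the routes as
independent Poisson processes of rates $\nu_r>0$. Their sizes are
exponential with mean $1/\mu_r$, which we express by letting $N_r$ fall
by one with intensity $\mu_rZ_r(t)\ind\{N_r(t)>0\}$. The delays allow
(\ref{eq:x})--(\ref{eq:Z}) to be solved step by step, so the process is
well defined.

The network is \emph{at rest} at time $t$ if $N=0$ and $v=0$ throughout
$[t-1,t]$. We start it at rest at time $0$, and it regenerates whenever
it returns to rest. We call it \emph{stable} if the mean time to return
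to rest is finite. We say that it \emph{collapses} on a sample path if
$N_r(t)/t\to\nu_r$ for every $r$, so that the fraction of flows completed
tends to zero.

Three elementary facts will be used throughout. First, by (\ref{eq:v}),
\begin{equation}\label{eq:avg}
\dot v_l\ge-\kappa_l,\qquad
\int_s^t\frac{y_l}{C_l}\le t-s+\frac{v_l(t)}{\kappa_l}.
\end{equation}
Second, by (\ref{eq:x}) and (\ref{eq:y}),
\begin{equation}\label{eq:own}
y_l(t)\le C_l\sum_{r:\,l\in r}N_r(t-\tau_{rl})\,e^{-v_l(t-\tau_r)}.
\end{equation}
Third, traffic that has passed through a link is bounded by that link's
capacity. So, if $y_l^0$ is the load from routes that begin at $l$,
\begin{equation}\label{eq:transit}
0\le y_l-y_l^0\le|S|\max_jC_j,\qquad Z_r\le\max_jC_j.
\end{equation}

\subsection{Stability below the critical gain}

In this subsection we assume that every route contains at most $h$
ingress links, and that
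\begin{equation}\label{eq:sub}
\kappa_l\le\alpha\ \text{ for all }l,\qquad h(1-e^{-\alpha})<1.
\end{equation}
The two lemmas hold on every sample path. Constants denoted by $K$, with
or without a subscript, depend only on the network and the protocol
parameters. An unsubscripted $K$ may change from line to line.

\begin{lemma}\label{lem:env}
There are constants $\xi\in(0,1]$ and $K_1$ such that
$v_l(t)\le K_1M(t)$ for all $l$ and $t$, where
\[
M(t)=1+\sup_{0\le s\le t}\{N(s)-\xi(t-s)\}.
\]
\end{lemma}

\begin{proof}
Fix $l$ and $t$, and put $m(s)=M(t)+\xi(t-s)$. For $s\le t$ we have
$m(s)\ge1$, and $N\le m(s)$ on $[s-1,s]$. Choose $K_0\ge1$ so that
$f_j(|S|C_je^{-K_0})\le-\kappa_j/2$ for all $j$. Let $s_0$ be the last
time in $[0,t]$ at which $v_l\le K_0m$.

By (\ref{eq:own}), $y_l\le|S|C_lm(s_0)$ on $[s_0,t]$. Hence
$v_l\le K'm(s_0)$ from $s_0$ to $\min\{t,s_0+1\}$, where $K'$ does not
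depend on $\xi$. For $s_0+1\le s\le t$, (\ref{eq:own}) gives
\[
y_l(s)\le|S|C_l\,m(s)e^{-K_0m(s)}\le|S|C_le^{-K_0},
\]
so $\dot v_l(s)\le-\kappa_l/2$. Therefore
\[
v_l(t)\le K'\big(M(t)+\xi(t-s_0)\big)-\tfrac12\kappa_l(t-s_0-1)^+.
\]
If $K'\xi\le\min_j\kappa_j/2$, this is at most $2K'M(t)$.
\end{proof}

The next lemma is where the critical gain appears.

\begin{lemma}\label{lem:block}
There are constants $\epsilon_1>0$ and $K$ with the following property.
Let $n\ge1$, and let $I=[t_0,t_1)$ be an interval of length $T$ with at
most $n$ arrivals in its interior. Suppose that, throughout $I$,
$N\le2n$, $M\le3n$ and $N_r\ge n/(2|S|)$ for some fixed route $r$. Then
\[
\int_IZ_r\ge\epsilon_1T-Kn.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:sub}) we can choose $\eta\in(0,1)$, an integer $m\ge2$ and
$L>1$ so that
\[
h\psi+\frac{|J|}{L}<1,\qquad\text{where}\quad
\psi=\frac{1-e^{-\alpha}}{(1-\eta)(1-e^{-\alpha m})}.
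\]
Let $\ell=\ln n+K_2$. By (\ref{eq:own}), if $K_2$ is large enough, then
$\dot v_l(t)\le-(1-\eta)\kappa_l$ whenever $v_l\ge\ell$ on
$[t-1,t]\subset I$.

Fix a link $l$, and consider the excursions of $v_l$ above $\ell$ within
$I$. By Lemma~\ref{lem:env}, each lasts at most $Kn$. Those that begin
before $t_0+m+1$, or at or after $t_1-1$, therefore occupy a time at most
$Kn$ in total. We set them aside.

For any other excursion, beginning at $s$, put
$Y=\int_s^{s+1}y_l^0/C_l$. By (\ref{eq:v}) and (\ref{eq:transit}), $v_l$
rises by at most $\kappa_lY+K_3$ during $[s,s+1]$. So, throughout the
excursion,
\[
v_l(t)\le\ell+\kappa_lY+K_3+\alpha-(1-\eta)\kappa_l(t-s).
\]
Let $H=K_3+\alpha m$. The excursion spends a time at most $Y/(1-\eta)$
above $\ell+H$. Call it \emph{high} if it exceeds that level. Since
$\dot v_l\ge-\alpha$, high excursions begin at least $m$ apart.

No advertised rate grows by more than a factor $e^\alpha$ in unit time.
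So, for every route $r'$ and every $k\ge0$,
\[
X_{r'}(t)\le e^{\alpha k}X_{r'}(t-k)
+\max_jC_j\times(\text{number of arrivals in }(t-k,t]).
\]
Apply this to the routes that begin at $l$, multiply by $e^{-\alpha k}$,
integrate, and sum over $k=0,\dots,m-1$. We obtain
\[
\frac{1-e^{-\alpha m}}{1-e^{-\alpha}}\,Y\le
\int_{s-m+1}^{s+1}\frac{y_l}{C_l}
+K\times(\text{number of arrivals in }[s-m,s+1]).
\]
Now sum over the high excursions. The ranges of integration do not
overlap, and each arrival is counted at most twice. By (\ref{eq:avg}) and
Lemma~\ref{lem:env}, $\int_Iy_l/C_l\le T+Kn$. It follows that
$v_l>\ell+H$ for a time at most $\psi T+Kn$. If $l$ is not an ingress
link, then $Y=0$ and this time is at most $Kn$. In either case,
$y_l>LC_l$ for a time at most $(T+Kn)/L$.

Consequently the set of $t\in[t_0+1,t_1-1)$ such that
\[
v_l(t-\tau_{lr})\le\ell+H\quad\text{and}\quad
y_l(t+\tau_{rl})\le LC_l\qquad\text{for all }l\in r
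\]
has measure at least $(1-h\psi-|J|/L)T-Kn$. For each such $t$,
\[
Z_r(t+\tau_r)\ge\frac{n}{2|S|}\,\min_jC_j\;e^{-\ell-H}L^{-|J|},
\]
and the right hand side is a positive constant independent of $n$.
\end{proof}

We now treat the stochastic network.

\begin{theorem}\label{th:stable}
Suppose that every route contains at most $h$ ingress links, and that
(\ref{eq:sub}) holds. Then there is $\epsilon>0$, depending only on the
network and the protocol parameters, such that the network is stable
whenever
\[
\sum_{r\in S}\Big(\nu_r+\frac{\nu_r}{\mu_r}\Big)<\epsilon.
\]
In particular, this applies to every network with common parameters,
routes of at most $h$ links, and $\alpha<\alpha_h$.
\end{theorem}

\begin{proof}
Let $A(T)$ be the number of arrivals in $[0,T]$, and let $B(T)$ be the
time in $[0,T]$ for which the network is not at rest. We split this time
into three parts.

The function $M$ starts at $1$ and never falls below it. It rises only at
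arrivals, by at most one, and it falls at rate $\xi$ while $M>N+1$. So
$M>N+1$ for a time at most $A(T)/\xi$.

The times with $M=1$ form an initial interval of rest and at most $A(T)$
further intervals. On each of these $N=0$ and $v_l\le K_1$, so the
network is at rest after a bounded time. They contribute at most $KA(T)$
to $B(T)$.

We cover the remaining times, at which $M=N+1\ge2$, by consecutive
blocks. Start a block at the first such time not yet covered, and let $n$
be the value of $N$ there. End it at the $\lceil n/(2|S|)\rceil$-th
subsequent arrival or departure, or at $T$ if that is sooner.
Lemma~\ref{lem:block} applies to the block, with $r$ a route that has the
most flows at its start. There are at most $2A(T)$ arrivals and
departures in all, and the last block has $n\le A(T)$. Hence the values
of $n$ sum to at most $(4|S|+1)A(T)$.

Adding the three parts gives
\[
\epsilon_1B(T)\le\sum_r\int_0^TZ_r\ind\{N_r>0\}+KA(T).
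\]
The expected number of departures from route $r$ is at most $\nu_rT$, so
the $r$-th integral has expectation at most $\nu_rT/\mu_r$. For small
enough $\epsilon$ we get $\mathbb{E}B(T)\le T/2$ for all $T$.

Periods of rest are independent exponential variables, and they alternate
with independent, identically distributed busy periods. If the latter had
infinite mean, or were infinite with positive probability, then
$B(T)/T\to1$ almost surely. This contradicts the bound just obtained.
\end{proof}

Note that if no ingress link carries traffic from another link, then we
may take $h=1$, and (\ref{eq:sub}) holds for every gain. We return to
such networks in Section~\ref{sec:private}.

\section{Collapse above the critical gain}

In this section we show that the threshold in Theorem~\ref{th:stable}
cannot be raised.

\begin{theorem}\label{th:collapse}
Let $h\ge3$, $\alpha>\ln\frac{h}{h-1}$ and $\beta\ge0$, and let $p$ be as
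in Section 2.1. There is a network with common parameters $\alpha,\beta$
and routes of $h$ links such that, for all positive $\nu_r$ and $\mu_r$,
the network started at rest collapses with positive probability. Almost
surely it returns to rest only finitely often.
\end{theorem}

When there are of order $n$ flows, a link with $v_l$ well above $\ln n$
blocks all of its routes. We arrange for the links of each route to block
it in turn. Once per cycle the route is released, and sends a burst that
pushes its own first link back into the blocking state.

\subsection{The network}

The hypothesis on $\alpha$ allows us to fix $w$ with
$1/(h-1)<w<e^\alpha-1$. Then $hw>1+w$, and we can choose $\sigma<w$ so
that
\[
w<2\sigma,\qquad P:=h\sigma>1+w,\qquad w/\sigma\text{ is irrational}.
\]

\noindent{\bf Links.} Each link $l$ has a \emph{parent}, a
\emph{duration} $\omega_l\in\{\sigma,w\}$ and a \emph{phase} $\phi_l$ on
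the circle $\mathbb{R}/P\mathbb{Z}$. Its \emph{arc} is the open interval
$(\phi_l,\phi_l+\omega_l)$. The arc of each link begins where the arc of
its parent ends. For each $k\in\mathbb{Z}/h\mathbb{Z}$ there are:
\begin{itemize}
\item two links $F_k$ and $G_{k,0}$, with parent $F_{k-1}$, duration
$\sigma$ and phase $(k-\frac12)\sigma$;
\item links $G_{k,m}$ for $1\le m\le m_k$, with parent $G_{k,m-1}$ and
duration $w$.
\end{itemize}
We write $E_k=G_{k,m_k}$. Since $w/\sigma$ is irrational, $0$ is not an
endpoint of any arc.

For $1\le q\le h-2$, call a link a \emph{$q$-th cover} for the phase
$\phi$ if its arc contains $[\phi+q\sigma,\phi+(q+1)\sigma]$. A link of
duration $w$ has this property when its phase lies in a certain open
interval of length $w-\sigma$. The phases of $G_{k,1},G_{k,2},\dots$
advance by $w$, and $w/P$ is irrational. We can therefore choose $m_k$ so
that the links $G_{k,m}$ with $1\le m<m_k$ include a $q$-th cover for
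every $q$ and $\phi$, and so that $E_k$ is a first cover for the phase of
$F_k$.

\medskip
\noindent{\bf Routes.} Each link $i$ is the first link of exactly one
route, namely
\[
\begin{array}{ll}
(i,\ E_k,\ F_{k-1},\ c_2,\dots,c_{h-2})
 &\text{if $i=F_k$ or $i=G_{k,0}$},\\[2pt]
(i,\ G_{k,m-1},\ c_1,\dots,c_{h-2})
 &\text{if $i=G_{k,m}$ with $m\ge1$}.
\end{array}
\]
Here $c_q$ is a $q$-th cover for $\phi_i$, chosen outside
$\{E_0,\dots,E_{h-1}\}$. So the route consists of $i$, its parent and
$h-2$ covers, counting $E_k$ as the first cover in the first case. Their
arcs together contain every point of the circle except $\phi_i$. Because
$w<2\sigma$, the closed arc of each cover avoids $\phi_i$, and the $h$
links are distinct. The $q$-th link of each route has forward delay
$(q-1)/h$.

\medskip
\noindent{\bf Capacities.} For fixed $y>0$, the quantity
$\alpha(y/C-1)+\beta p(y/C)/C$ is nonnegative at $C=y$ and tends to
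$-\alpha$ as $C\to\infty$. Also $\ln(1+\sigma)<\ln(1+w)<\alpha$. Starting
from $C_{E_k}=1$, we can therefore choose the capacities so that
\begin{equation}\label{eq:cap}
f_{F_k}(1)=-\ln(1+\sigma),\qquad
f_{G_{k,m-1}}(C_{G_{k,m}})=-\ln(1+w).
\end{equation}
Every link other than the $E_k$ has capacity greater than one.

\subsection{A limiting system}

Consider variables $V_l(\theta)$ that evolve as follows. Each falls at
unit rate, stopping at zero. When $V_j$ falls to $1$, every child $i$ of
$j$ \emph{fires}, which means that $V_i$ jumps to $1+\omega_i$. We then
say that the route beginning at $i$ fires too. There is a periodic
solution
\[
V_l^*(\phi_l+u)=(1+\omega_l-u)^+,\qquad 0\le u<P,
\]
in which each link exceeds $1$ along its arc.

\begin{lemma}\label{lem:limit}
There are $\delta\in(0,1)$ and $\Theta\ge2$ such that every solution with
$\max_l|V_l(0)-V_l^*(0)|\le\delta$ has isolated firing times, none of
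them zero, and has the following properties.
\begin{itemize}
\item[(a)] A route that does not fire at time $\theta$ has a link $l$
with $V_l$ continuous at $\theta$ and $V_l(\theta)>1$.
\item[(b)] If $i$ fires at $\theta$, then $V_i(\theta-)=0$. The covers on
its route do not fire at $\theta$, and have $V_l(\theta)<1$.
\item[(c)] If $i$ fires at $\theta$ and has parent $j$, then the only
route through $i$ that fires at $\theta$ is its own. The only routes that
fire at $\theta$ and pass through $j$, or through a link $E_k$ lying
between $i$ and $j$, are those of the children of $j$.
\item[(d)] $V(\theta')=V^*(0)$ for some $\theta'\in[\Theta-1,\Theta+1]$
that is not a firing time.
\end{itemize}
\end{lemma}

\begin{proof}
For small $\delta$, the same links exceed $1$ initially in $V$ and in
$V^*$. Such a link $l$ reaches $1$ at a time displaced by
$V_l(0)-V_l^*(0)$, and every firing passes its displacement unchanged to
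the firings that it causes. So all endpoints of arcs move by at most
$\delta$, and each new arc still begins exactly where the parent's arc
ends. Properties (a) and (b) hold for $V^*$ by finitely many strict
inequalities: the overlaps with the covers, the separation of the covers
from $\phi_i$, and $P>1+w$. They persist for small $\delta$.

The routes through a link are of three kinds. Its own route fires at the
start of its arc, those of its children fire at the end, and those that
it covers fire outside the closed arc. Moreover $E_k$ covers only the
routes of $F_k$ and $G_{k,0}$. This gives (c).

The chains $G_{k,\cdot}$ are finite, and $F_0$ is the only link $F_k$
that exceeds $1$ initially. After a bounded time, every firing therefore
has the displacement $e=V_{F_0}(0)-V^*_{F_0}(0)$. Once every link has
fired again, $V(\theta)=V^*(\theta-e)$. Take $\Theta$ to be a large
multiple of $P$, and $\theta'=\Theta+e$.
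\end{proof}

We now compare the network with this system. For a large number $n$, put
\begin{equation}\label{eq:scale}
\Lambda=\ln n,\qquad \hat v_l=1+\frac{v_l-\ln n}{\Lambda},\qquad
\theta=\frac{\alpha t}{\Lambda}.
\end{equation}
Of course $\hat v_l=v_l/\Lambda$; the level $\ln n$ and the scale
$\Lambda$ are kept apart for use in Section~\ref{sec:private}. Fix
positive $\nu_r$. Call the network \emph{$n$-primed} at time $t$ if
\[
\max_l|\hat v_l-V_l^*(0)|\le\delta\ \text{ on }[t-2,t],\qquad
\tfrac12\nu_rn\le N_r(t)\le2\nu_rn\ \text{ for all }r.
\]

\begin{lemma}\label{lem:track}
For every $\epsilon>0$ the following holds for all large enough $n$.
Suppose that a sample path is $n$-primed at time $t$, and that
\begin{equation}\label{eq:slow}
|N_r(s)-N_r(t)|\le n^{3/4}\quad
\text{for all $r$ and }t-1\le s\le t+(\ln n)^2.
\end{equation}
Then there is $t'$ with $1\le\alpha(t'-t)/\Lambda\le\Theta+1$ such that
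\[
\max_l|\hat v_l-V_l^*(0)|\le\epsilon\ \text{ on }[t'-2,t'],\qquad
\max_r\int_t^{t'}Z_r\le\epsilon(t'-t).
\]
\end{lemma}

\begin{proof}
Suppose not, and take a sequence of counter-examples with $n\to\infty$,
shifted so that $t=0$. Along a subsequence $\hat v(0)$ converges. Let $V$
be the solution of the limiting system with this initial value. We show
that $\hat v\to V$ in the time scale $\theta$, uniformly on compact
subsets of $[0,\Theta+1]$ that avoid the firing times, and that
$\int Z_r=o(\Lambda)$ over this period. By (d), that is a contradiction.
We argue by induction over the firing times.

\smallskip
\emph{Between firings.} No $\hat v_l$ falls faster than unit rate in the
time scale $\theta$. Suppose that convergence holds at a time which is
not a firing time, and over the two units of real time before it. By (a),
all the $X_r$ are then exponentially small in $\Lambda$ for a further
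interval of scaled time. Its length is bounded below on compact sets that
avoid the firing times. On that interval $f_l(y_l)=-\alpha+o(1)$ for all
$l$. So convergence continues up to the next firing time, and $Z_r=o(1)$.

\smallskip
\emph{Isolating a firing.} Let $\theta^*$ be a firing time, and consider
the window $|\theta-\theta^*|\le\eta$, for a small fixed $\eta>0$. By
(a), each route that does not fire at $\theta^*$ has
$X_r=O(e^{-\eta\Lambda})$ throughout the window. By (\ref{eq:transit}),
each link that does not fire has bounded load, so its $\hat v_l$ moves by
$O(\eta)$. By (b), the covers on each firing route therefore stay below
$1-\eta$.

Let $i$ fire at $\theta^*$. Let $r$ be its route and $j$ its parent, and
put $a=\ln(1+\omega_i)$. Put $c=1$ if $r$ passes through some $E_k$
between $i$ and $j$, and $c=C_i$ otherwise. By (c), all but $o(1)$ of the
load on $j$ comes directly, with a single delay, from one link of
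capacity $c$. Also $f_j(c)=-a$, by (\ref{eq:cap}). Since $f_j$ is
increasing, throughout the window
\begin{equation}\label{eq:parent}
-\alpha\le\dot v_j\le-a+o(1).
\end{equation}
The route sends at most at the rate offered by the parent,
\[
U(t)=N_r(t)\,C_j\,e^{-v_j(t-\tau_{jr})}.
\]

\smallskip
\emph{The start of the burst.} Let $t_0$ and $t_1$ be the times at which
$v_j$ equals $\ln n+\ln\Lambda$ and $\ln n-\frac12\ln\Lambda$. Until
$t_0$, the routes of the children of $j$ send at rate $O(1/\Lambda)$, so
$\dot v_j=-\alpha+o(1)$. Hence $t_0$ corresponds to $\theta^*+o(1)$. By
(\ref{eq:parent}), $t_1-t_0=O(\ln\Lambda)$. For any fixed $u$ we have
$U=O(\sqrt\Lambda)$ up to time $t_1+u$, and so
\begin{equation}\label{eq:start}
\hat v_i(t_1+u)=V_i(\theta^*-)+o(1)=o(1).
\end{equation}
From $t_1-1$ onwards, $U$ is at least a constant times $\sqrt\Lambda$.

Let $T$ be the first time in the window at which
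$v_i=\ln n-\sqrt\Lambda$. Until $T+1$, link $i$ and the covers each allow
the route a total rate of at least a constant times $e^{\sqrt\Lambda}$.
Until $t_1+\Lambda^{1/3}$, we have $U\le e^{O(\Lambda^{1/3})}$. So
$X_r=U$ from $t_1-1$ until the earlier of these two times. By
(\ref{eq:parent}), $U$ grows exponentially, which forces
$T-t_1=O(\ln\Lambda)$. Thus
\begin{equation}\label{eq:XU}
X_r=U\quad\text{on }[t_1-1,T+1].
\end{equation}
By (\ref{eq:start}), $T-t_1\to\infty$.

\smallskip
\emph{The overshoot.} During the interval in (\ref{eq:XU}), route $r$
leaves link $i$ at rate $C_i-o(1)$. If it next meets $E_k$, it saturates
that link too, as $C_i>1$. By (c), $y_j=c+o(1)$ on $[t_1,T+\tau_{rj}]$,
and there $\dot v_j=-a+o(1)$. Using (\ref{eq:slow}) and
$\tau_{rj}+\tau_{jr}=1$, we get, uniformly on $[t_1+1,T+1]$,
\[
X_r(t)=(1+o(1))\,U(T)\,e^{(a+o(1))(t-T)}.
\]
Here $\dot v_i=\alpha X_r/C_i+O(1)$. Integrate from $t_1+1$, using
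(\ref{eq:start}) and dominated convergence. Uniformly for $0\le u\le1$,
\[
v_i(T+u)=(1+o(1))\,\frac{\alpha U(T)}{aC_i}\,e^{au}+o(\Lambda).
\]
Taking $u=0$ shows that $\alpha U(T)/(aC_i)=(1+o(1))\Lambda$. Taking
$u=1$ then gives
\begin{equation}\label{eq:jump}
\hat v_i(T+1)=e^a+o(1)=1+\omega_i+o(1).
\end{equation}

\smallskip
\emph{The end of the burst.} On $[T,T+1]$, $\dot v_i$ is at least a
constant times $\Lambda$. So $v_i$ exceeds $\ln n+\ln\Lambda$ from time
$T+O(\Lambda^{-1/2})$ onwards. By (\ref{eq:jump}) it stays above that
level for the rest of the window, as $\eta$ is small. After $T+1$,
therefore, $X_r\le U=O(\Lambda)$ for a time $O(\Lambda^{-1/2})$, and
$X_r=O(1/\Lambda)$ from then on. This adds only $o(\Lambda)$ to $v_i$.

We have shown that, within the window, every route sends at rate
$O(1/\Lambda)$ outside an interval of length $O(\ln\Lambda)$. By
(\ref{eq:transit}), the integrals of $y_l-y_l^0$ and of $Z_r$ over the
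window are $o(\Lambda)$. So the firing links jump as in (\ref{eq:jump}),
and apart from these jumps every $\hat v_l$ falls at unit rate, stopping
at zero, with error $o(1)$. This completes the induction.
\end{proof}

\subsection{Collapse from an empty network}

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
We first show that, for large $n$, the network becomes $n$-primed with
positive probability. With positive probability one flow arrives on each
route during $[0,1]$, and nothing else happens until time $2$. All return
delays are at least $1/h$. So on $[2,2+1/h]$ the functions $x_r$ and
$Z_r$ are fixed by the past, and are bounded above and away from zero.
There the $N_r$ are independent birth and death processes with positive
rates. With positive probability, for each route $r$ with first link $i$,
extra flows arrive and leave again within this interval in such a way
that
\[
\frac{\alpha}{C_i}\int_2^{2+1/h}X_r=\Lambda V_i^*(0)+O(1).
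\]
By (\ref{eq:transit}) we then have $v_i=\Lambda V_i^*(0)+O(1)$ for all
$i$, and by (a) every route has a blocking link. With positive
probability, the only further events up to time $6$ are arrivals during
$[4,5]$ that bring each $N_r$ to $\lceil\nu_rn\rceil$. The loads stay
bounded, so the network is $n$-primed at time $6$.

Move the origin of time to that moment. We may write
\[
N_r(t)=N_r(0)+A_r(t)-\Pi_r\Big(\mu_r\int_0^tZ_r\ind\{N_r>0\}\Big),
\]
where $A_r$ and $\Pi_r$ are Poisson processes of rates $\nu_r$ and $1$,
independent of each other and of the past. With probability tending to
one as $n\to\infty$, both $|A_r(t)-\nu_rt|$ and $|\Pi_r(t)-t|$ are at
most $(n+t)^{2/3}$ for all $r$ and all $t\ge0$. On this event, since
$Z_r$ is bounded,
\begin{equation}\label{eq:lln}
N_r(t)=\nu_r(n+t)-\mu_r\int_0^tZ_r\ind\{N_r>0\}+O\big((n+t)^{2/3}\big).
\end{equation}
In particular, for large $n$, (\ref{eq:slow}) holds at every $t\ge0$ with
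$n+t$ in place of $n$.

Take $\epsilon\le\delta/2$ with $\epsilon\le\nu_r/(4\mu_r)$ for all $r$,
and take $n$ large. Suppose that the network is $(n+t)$-primed at time
$t$, and that $\int_0^tZ_r\le\epsilon t$ for all $r$. This is true for
$t=0$. Lemma~\ref{lem:track} gives a later time $t'$ with
$\int_0^{t'}Z_r\le\epsilon t'$. By (\ref{eq:lln}), $N_r(t')$ lies between
$\frac12\nu_r(n+t')$ and $2\nu_r(n+t')$. Replacing $n+t$ by $n+t'$ in
(\ref{eq:scale}) changes $\hat v$ by less than $\delta/2$. So the network
is $(n+t')$-primed at time $t'$.

The step can be repeated for ever. As $t\to\infty$ we may apply the lemma
with $\epsilon\to0$, and $t'-t=O(\ln(n+t))$. Hence $\int_0^tZ_r=o(t)$,
and (\ref{eq:lln}) gives $N_r(t)/t\to\nu_r$.

Finally, each departure from rest has the same positive probability of
being the last one. So almost surely there are only finitely many.
\end{proof}

All capacities in this network are at least one. For differentiable $p$,
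the gain inequality of \cite{vr} (Theorem 2.3 of the arXiv version) then
holds for every fixed set of flows as soon as $\alpha+\beta\sup p'<1$.
Since $\alpha_h\le\ln\frac32$, this is compatible with collapse for every
$h\ge3$. There is no contradiction, as that result concerns small
deviations from an equilibrium.

\subsection{Private ingress links}\label{sec:private}

The bursts above overload an ingress link by a factor of order $\ln n$.
One can bound the overload of shared links by giving each route a private
first link. By Theorem~\ref{th:stable}, some traffic is then stable. The
amount may still be an arbitrarily small fraction of capacity.

\begin{theorem}\label{th:private}
Let $h\ge3$, $\alpha>1/(h-1)$, $\beta\ge0$ and $\rho>0$, and let $p$ be
as in Section 2.1. There is a network with common parameters
$\alpha,\beta$, in which every route consists of a private link followed
by $h$ further links, and there is traffic with
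$\sum_{r:\,l\in r}\nu_r/\mu_r\le\rho C_l$ for all $l$, with the following
property. Started at rest, the network has $\liminf N_r(t)/t>0$ for all
$r$ with positive probability.
\end{theorem}

\begin{proof}
Use the network of Section 3.1, with $1/(h-1)<\ln(1+w)<\alpha$ and with
$\sigma$ so close to $w$ that
\begin{equation}\label{eq:room}
P-\omega>\frac{\omega}{\ln(1+\omega)}\qquad
\text{for }\omega\in\{\sigma,w\}.
\end{equation}
Put $\mu_r=1$ and $\nu_r=\rho/|S|$. Now let $\Lambda$ be a large free
parameter. In front of the route beginning at $i$, place a private link
of capacity $\Lambda\omega_iC_i/\alpha$. Let the $q$-th link of each
route have forward delay $(q-1)/(h+1)$.

For the original links, define $\hat v_l$ and $\theta$ as in
(\ref{eq:scale}), with this $\Lambda$ and any $n$ with
$\ln n\ge\Lambda^2$. These links now stay far from $v_l=0$, so we remove
the floor at zero from the limiting system and from $V^*$.
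Lemma~\ref{lem:limit} holds with the same proof, except that (b) now
gives $|V_i(\theta-)-(1+\omega_i-P)|\le2\delta$. To the definition of a
primed state we add that $v_l=0$ on $[t-2,t]$ at the private links.

We claim that Lemma~\ref{lem:track} holds for all large $\Lambda$,
uniformly in such $n$. Its proof applies with $\Lambda\to\infty$, since
traffic that has passed through an original link is still bounded. Only
the derivation of (\ref{eq:jump}) changes. Until $T+1$, the route now
loads link $i$ at rate
\[
\min\{U(t-\tau_{ri}),\ \Lambda\omega_iC_i/\alpha\}.
\]
Link $i$ is saturated, so $U$ still grows at exponential rate $a+o(1)$.
When the second term becomes the smaller, $\hat v_i$ has therefore risen
by $\omega_i/a+o(1)$. By (\ref{eq:room}) it is still bounded away from
$1$ from below, for small $\delta$. From then until $T+1$, which is a
bounded time later, $\hat v_i$ rises at rate $\omega_i+o(1)$ in real
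time. Since $\hat v_i(T)=1-o(1)$, we obtain (\ref{eq:jump}). Throughout,
$X_r=O(\Lambda)$. So $v_l$ stays bounded at the private link, which never
limits the source, and it returns to zero in bounded time after the
burst. This proves the claim.

To reach a primed state, begin as before with one flow on each route, and
divide the time after $2$ into slots of length $1/(h+1)$. On each slot
$x_r$ and $Z_r$ are positive and fixed by the past, and $x_r$ is
continuous and bounded. With positive probability, then, arrivals and
departures keep $N_r\ge1$ and $X_r=O(\sqrt\Lambda)$, and make the amount
sent in the slot either $O(1)$ or $C_i\sqrt\Lambda/\alpha+O(1)$, as we
choose. During the next slot the first choice changes $v_i$ by $O(1)$,
and the second raises it by $\sqrt\Lambda+O(1)$.

Use $\lceil2\ln n/\sqrt\Lambda\rceil$ slots. Make the second choice
whenever $v_i$ is below the straight line from $0$ to the required final
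value $\ln n+\Lambda(V_i^*(0)-1)$. This line rises by
$(\frac12+o(1))\sqrt\Lambda$ per slot, so $v_i$ follows it to within
$O(\sqrt\Lambda)$. The private links stay at $v_l=0$. Every route is now
blocked. Let each $N_r$ move monotonically to $\lceil\nu_rn\rceil$ within
one unit of time, and stay there for another. The network is then
$n$-primed.

Finally, fix a large $\Lambda$ and then a large $n$. The induction that
follows (\ref{eq:lln}) applies with a fixed $\epsilon$, and gives
$\liminf N_r(t)/t\ge\nu_r/2$ with positive probability.
\end{proof}

\subsection{Other notions of fairness}

The fairness criteria of Mo and Walrand \cite{mw} correspond to replacing
the minimum in (\ref{eq:x}) by
\begin{equation}\label{eq:fair}
x_r(t)=\Big(\sum_{l\in r}R_l(t-\tau_{lr})^{-\gamma}\Big)^{-1/\gamma},
\qquad 0<\gamma<\infty.
\end{equation}
The case $\gamma=1$ is the proportionally fair RCP of \cite{krv}.

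\begin{proposition}
Theorems~\ref{th:stable}, \ref{th:collapse} and \ref{th:private} hold
under (\ref{eq:fair}), for every $\gamma$.
\end{proposition}

\begin{proof}
The rate (\ref{eq:fair}) lies between a constant multiple of the minimum
and the minimum itself. It is increasing and homogeneous in the $R_l$, so
it also grows by at most a factor $e^\alpha$ in unit time. The only other
use of (\ref{eq:x}) is the identity $X_r=U$ during a burst. There the
parent's rate is smaller than all the others by a factor tending to
infinity. The identity becomes $X_r=(1+o(1))U$, which is all that the
later steps need.
\end{proof}

\section{Conclusion}

We have determined when a flow-level fluid model of small buffer RCP can
fail to carry any traffic. With common parameters and routes of at most
$h\ge3$ links, light traffic is stable on every network if
$\alpha<\ln\frac{h}{h-1}$. If $\alpha>\ln\frac{h}{h-1}$, some network is
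unstable at all positive arrival rates. Neither bounded queue feedback
nor a change of fairness criterion within (\ref{eq:fair}) moves the
threshold. The local stability conditions of \cite{krv,vr} do not involve
the length of the routes, but a gain that excludes collapse must fall
like $1/h$. Several questions remain.

\emph{The size of the stability region.} The constant in
Theorem~\ref{th:stable} depends on the network, and may be very small. We
do not claim that RCP achieves the full capacity region below the
critical gain. We have also left open the case $\alpha=\alpha_h$, and
whether collapse can occur when $h=2$ and $\alpha>\ln2$.

\emph{Time scales and packet effects.} Our networks are specially built,
their capacities may differ widely, and the proof enters the collapse
through a very unlikely event. It gives no useful estimate of the time
this takes. The fluid model also has no minimum rate, and assumes that
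feedback continues however slowly a flow sends. It would be valuable to
know how the same mechanism appears in a packet-level model, and on
topologies found in practice.

\end{document}
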